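# The Regret of Greedy Selection in Linear Bandits with Log-Concave Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits in which the learner never explores and always plays the arm with the highest predicted reward. The $K$ contexts of each round are drawn independently from log-concave laws on $\mathbb R^d$, which an adversary may change over time. We determine the worst-case regret of greedy ridge regression up to logarithmic factors. If the arms of a round share a centered law, the regret is $O(K\log K\cdot d\log T/s)$, where $s$ is a lower bound on the standard deviation of an arm's mean reward. Every algorithm suffers $\Omega(Kd\log T/s)$ for large $T$, so greedy selection is optimal up to a factor $\log K$. Without centering, and also for heterogeneous arms with comparable covariances, the exact power of $K$ is two. With no lower bound on $s$, the corresponding rates are $\sqrt{KdT}$ and $K\sqrt{dT}$. The bounds need no smoothness, symmetry or minimum-eigenvalue condition. They follow from a sharp, dimension-free inequality between the regret of one greedy decision and its prediction error, which holds for any estimator.

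## 1 Introduction

Many decision systems fit a model to past outcomes and then take the action that the model likes best. Deliberate exploration may be costly or, as in clinical settings, unacceptable. Such *greedy* behavior can have linear regret, but randomness in the contexts may supply the missing exploration (Kannan et al., 2018; Bastani et al., 2021). The difficulty is that the learner only sees the reward of the context that wins a comparison among $K$ candidates, and a winner can be far less variable than a typical draw.

Existing analyses control this selection effect through Gaussian structure, through bounds on the gradient of the log-density (Kim and Oh, 2024), or through constants that may be exponential in $K$ (Oh et al., 2021). Ichikawa et al. (2024, Section 6) leave open how the diversity of the selected context depends on the shape of the law, the dimension and the number of arms. We settle this for the worst case over log-concave laws, and derive the resulting regret. We consider two settings:

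- **Identically distributed arms** (ID), where the contexts of a round share one law.
- **Heterogeneous arms** (HA), where each arm has its own law. This includes adversarial contexts with log-concave perturbations.

> How much regret can a greedy learner suffer when all we know about its contexts is that they are log-concave?

Our contributions are the following.

- **Diversity of the Winner.** For centered ID arms, selection shrinks the second-moment matrix by at most a factor of order $K$. This is attained (Theorem 1).
- **A Sharp One-Round Inequality.** We bound the regret of a greedy decision by its squared prediction error, with the optimal dependence on $K$ (Theorem 2).
- **Optimality without Exploration.** For centered ID arms, greedy ridge regression attains the best logarithmic regret of any algorithm, up to a factor $\log K$ (Theorems 3 and 4).
- **The Exact Cost of Greed.** In general the factor $K$ becomes $K^2$. We prove matching lower bounds, up to logarithms, for both the logarithmic and the $\sqrt T$ rates (Theorems 5 and 6).

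Appendix A compares these results with earlier work.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. For $\Sigma\succeq0$, we write $\|v\|_\Sigma^2=v^\top\Sigma v$. A random vector is *isotropic* if it has mean zero and identity covariance. If a real random variable $\xi$ has density at most $D$, then
$$\mathbb E|\xi|\ge \frac1{4D},\qquad \operatorname{Var}\xi\ge\frac1{12D^2}.\tag{1}$$

**Log-concavity.** A law is *log-concave* if it has a log-concave density on the affine hull of its support. We use three standard facts (Lovász and Vempala, 2007, Section 5; see Kim and Samworth, 2016, for the exponential envelope).

- **(L1)** Log-concavity is preserved by affine maps, independent products and conditioning on convex sets.
- **(L2)** A real log-concave $\xi$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\mathbb P(|\xi-\mathbb E\xi|>t\sigma)\le e^{1-t}$. Its distribution and survival functions are log-concave, so its hazard rate is non-decreasing.
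- **(L3)** An isotropic log-concave density $g$ on $\mathbb R^2$ satisfies $g(x)\ge c$ for $\|x\|\le1/9$, and $g(x)\le Ce^{-c\|x\|}$ everywhere.

By (1) and (L2), real log-concave variables satisfy, for $K\ge2$,
$$\mathbb E\xi^2\le17(\mathbb E|\xi|)^2,\qquad \mathbb E\max_{i\le K}|\xi_i|\le C\log K\,\max_{i\le K}(\mathbb E\xi_i^2)^{1/2}.\tag{2}$$

## 3 Problem Formulation

### 3.1 Context-generation Process

There are $K\ge2$ arms and an unknown $\theta^\star\in\mathbb R^d$. In round $t$, an adversary chooses $K$ log-concave laws, possibly depending on the past. The contexts $X_{t,1},\dots,X_{t,K}$ are drawn independently from them. The learner selects one context $x_t$ and observes $y_t=\langle x_t,\theta^\star\rangle+\eta_t$. Given everything before it, the noise $\eta_t$ has mean zero and variance at most one. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_i\langle X_{t,i},\theta^\star\rangle-\langle x_t,\theta^\star\rangle\Big).$$

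### 3.2 Greedy Learners

**Definition 1.** A *greedy learner* fixes an estimate $\theta_t$ before seeing the contexts of round $t$, and selects the arm maximizing $\langle X_{t,i},\theta_t\rangle$. Ties go to the smallest index.

Let $\mathbb E_t$ denote expectation given the past, the laws of round $t$ and $\theta_t$. The learner's cumulative prediction error is
$$\mathrm{Err}_T=\mathbb E\sum_{t=1}^T\big(\mathbb E_t|\langle x_t,\theta_t-\theta^\star\rangle|\big)^2.$$

Our main example is *greedy ridge regression*. Given $L>0$ with $\mathbb E_t\max_i\|X_{t,i}\|^2\le L^2$, it uses
$$G_t=L^2I+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad\theta_t=G_t^{-1}\sum_{\tau<t}x_\tau y_\tau .$$
A classical argument (Lemma 12) gives
$$\mathrm{Err}_T\le 2L^2\|\theta^\star\|^2+2d\log(1+T/d).\tag{3}$$
When quoting rates we use the normalization $L^2\|\theta^\star\|^2=O(d)$, under which $\mathrm{Err}_T=O(d\log T)$.

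For a single round with estimate $\theta$, we write $I$ for the selected arm and set
$$R=\mathbb E\big[\max_i\langle X_i,\theta^\star\rangle-\langle X_I,\theta^\star\rangle\big],\qquad \mathcal E=\mathbb E|\langle X_I,\theta^\star-\theta\rangle|.$$

## 4 Identically Distributed Arms

Here the contexts of a round share a log-concave law $\nu$ with mean $\mu$ and covariance $\Sigma$, which may be singular. Proofs are in Appendix B.

### 4.1 The Selected Context

For $A\ge1$, call $\nu$ *$A$-smooth* if $\Sigma$ is invertible and $\tilde X=\Sigma^{-1/2}(X-\mu)$ has a locally Lipschitz density $f$ with
$$\mathbb E\exp\big(|\partial_e\log f(\tilde X)|/A\big)\le2\quad\text{for all unit vectors }e.$$
Nondegenerate Gaussians are $O(1)$-smooth. By Hoeffding's inequality, so are products of Laplace or logistic laws and their invertible affine images.

In this section, $\Lambda$ is any value in the following table that applies to $\nu$.

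| Log-concave law $\nu$ | $\Lambda$ |
|---|---|
| arbitrary | $K^2$ |
| centered ($\mu=0$) | $K$ |
| $A$-smooth | $A^2\log^3K$ |

**Theorem 1 (Diversity of the winner).** *For all $\theta,v\in\mathbb R^d$, we have $(\mathbb E|\langle X_I,v\rangle|)^2\ge c\|v\|_\Sigma^2/\Lambda$. In particular, $\mathbb E[X_IX_I^\top]\succeq c\Sigma/\Lambda$.*

The first row follows from a known small-ball argument. The second row uses the geometry of the *cap*, the half-space of probability $1/K$ on which the predicted reward is highest. Log-concavity prevents a cap from being much narrower than it is tall, and its area is at least of order $1/K$. Its width is therefore at least of order $K^{-1/2}$.

### 4.2 The One-Round Inequality

Let $s=\|\theta^\star\|_\Sigma$, the standard deviation of an arm's mean reward. If $s=0$, then $R=0$.

**Theorem 2 (Regret and prediction error).** *If $s>0$, then for every estimate $\theta$,*
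$$R\le C\log K\cdot\min\Big\{\sqrt\Lambda\,\mathcal E,\ \frac{\Lambda\,\mathcal E^2}{s}\Big\}.$$

The usual analysis multiplies a margin constant by an inverse diversity constant. Each can be of order $K$ for centered laws, so that route gives $K^2$. The two worst cases do not occur together, however. A flat cap produces many near-ties but an informative winner, while a pointed cap produces fewer near-ties. The proof treats the two effects jointly.

The first two rows are sharp, including the factor $\log K$. Let $\xi_1,\xi_2$ be independent standard exponentials.

- Take $X=\xi_1$, $\theta^\star=1$ and $\theta=-1$. Then $s=1$, $\mathcal E=2/K$ and $R\ge\log K-1$.
- Take $X=(\xi_1-1,\xi_2-1)$, $\theta^\star=(1,-3)$ and $\theta=(-1,-1)$. The winner minimizes $\xi_1+\xi_2$, so $\mathcal E\le C/\sqrt K$. Comparing with the arm that maximizes $\xi_1$ gives $R\ge\log K-C$.

### 4.3 Regret Upper Bound

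Let $\Sigma_t$ be the covariance in round $t$, and let $s_t=\|\theta^\star\|_{\Sigma_t}$. Summing Theorem 2 over the rounds and applying Cauchy–Schwarz proves the next result.

**Theorem 3 (Upper bound for ID arms).** *Suppose that $\Lambda$ applies in every round. Then every greedy learner satisfies*
$$\mathrm{Reg}_T\le C\log K\sqrt{\Lambda T\,\mathrm{Err}_T}.$$
*If $s_t\ge s>0$ in every round, then also $\mathrm{Reg}_T\le C\Lambda\log K\cdot\mathrm{Err}_T/s$.*

By (3), greedy ridge regression has regret $O(K\log K\cdot d\log T/s)$ for centered laws. For $O(1)$-smooth laws with any mean, it has regret $O(\log^4K\cdot d\log T/s)$.

Other estimators can be substituted. Suppose that rewards lie in $[-1,1]$, that $\|X_{t,i}\|_\infty\le1$, and that $\theta^\star$ is $k$-sparse with $\|\theta^\star\|_1\le1$. The exponentially weighted average over a $1/T$-net $\Theta$ of such vectors is a linear predictor with square-loss regret at most $8\log|\Theta|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Hence $\mathrm{Err}_T=O(k\log(dT))$. This estimator is not efficient, but it needs no compatibility condition.

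### 4.4 Information-theoretic Lower Bound

**Theorem 4 (Lower bound for all algorithms).** *Let $d\ge2$ and $s\in(0,1]$. Let all contexts be uniform on $[-1,1]^d$, and let the noise be standard Gaussian. There is a prior on $\theta^\star$, with $\|\theta^\star\|_\Sigma\ge s/\sqrt3$ and $\mathbb E\|\theta^\star\|^2\le2s^2$, under which every algorithm has average regret at least*
$$c\,\frac{Kd}{s}\log\Big(1+\frac{c\,Ts^2}{K^2d}\Big).$$

On this instance $L^2=d$, so Theorem 3 matches the bound up to a factor $\log K$ for large $T$. Exploration therefore cannot improve the worst-case logarithmic rate for centered laws by more than that factor.

## 5 Heterogeneous Arms

We now give each arm its own law. Proofs are in Appendix C.

### 5.1 Comparability Assumption

Some relation between the laws is needed, because arbitrary deterministic contexts are log-concave. For a fixed $\kappa\ge1$, we assume the following.

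**(HA)** In each round there are $\mu_t\in\mathbb R^d$ and $\Sigma_t\succeq0$ such that, for every arm $i$,
$$\Sigma_t\preceq\operatorname{Cov}_t(X_{t,i}),\qquad\mathbb E_t(X_{t,i}-\mu_t)(X_{t,i}-\mu_t)^\top\preceq\kappa^2\Sigma_t.$$

ID arms satisfy (HA) with $\kappa=1$. In smoothed analysis, each context is an adversarial point of the unit ball plus $\sigma$ times an independent isotropic log-concave vector. Then (HA) holds with $\Sigma_t=\sigma^2I$ and $\kappa^2=1+\sigma^{-2}$. As before, $s_t=\|\theta^\star\|_{\Sigma_t}$.

### 5.2 Regret Upper Bound

**Theorem 5 (Upper bound for heterogeneous arms).** *Under* (HA)*, every greedy learner satisfies*
$$\mathrm{Reg}_T\le C\kappa K\log K\sqrt{T\,\mathrm{Err}_T}.$$
*If $s_t\ge s>0$ in every round, then also $\mathrm{Reg}_T\le C\kappa(\kappa+\log K)K^2\,\mathrm{Err}_T/s$.*

For bounded $\kappa$, heterogeneity thus costs no more than a common shift of the mean.

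### 5.3 Lower Bound for Greedy Selection

**Theorem 6 (Lower bound for greedy ridge regression).** *Let $K\ge C$, $d\ge2$, $\Lambda\in\{K,K^2\}$, $s\in(0,1]$ and $T\ge C\Lambda d/s^2$. There are a parameter with $\|\theta^\star\|^2\le3ds^2$ and a deterministic sequence of ID log-concave laws on the unit ball such that:*

- *$s_t\ge s/4$ in every round, and the laws are centered if $\Lambda=K$;*
- *under standard Gaussian noise, greedy ridge regression with $L=1$ has $\mathrm{Reg}_T\ge c\Lambda d/s$.*

*In particular, for $T\ge C\Lambda d$, the choice $s=\sqrt{C\Lambda d/T}$ gives $\mathrm{Reg}_T\ge c\sqrt{\Lambda dT}$.*

Up to factors logarithmic in $K$ and $T$, the worst-case regret of greedy ridge regression is therefore as follows.

| Contexts | With $s_t\ge s$ | No condition on $s_t$ |
|---|---|---|
| centered ID | $Kd/s$ | $\sqrt{KdT}$ |
| arbitrary ID, or HA with bounded $\kappa$ | $K^2d/s$ | $K\sqrt{dT}$ |

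Exploring algorithms achieve $\sqrt{dT}$ up to logarithms (Chu et al., 2011). In the last column, the cost of greed is thus a factor $\sqrt K$ or $K$.

## 6 Open Challenges

The laws in Theorem 6 vary over time. We do not know whether a single fixed law allows the product $\Lambda d$ in the $\sqrt T$ rate to be replaced by a sum. A factor $\log K$ also separates Theorems 3 and 4, and we have not determined the best dependence on $\kappa$. Finally, Appendix C.1 gives logarithmic regret with a factor $K^4$ for dependent, jointly log-concave arms. The optimal exponent in that case remains open.

## A Related Works

Kannan et al. (2018) and Sivakumar et al. (2020) prove $\sqrt T$ regret for greedy learners under Gaussian perturbations. Raghavan et al. (2023) obtain Bayesian regret $T^{1/3}$, up to logarithms. Goldenshluger and Zeevi (2013), Bastani et al. (2021) and Song and Zhou (2022) prove logarithmic regret in a different model, with one shared context and a parameter for each arm. The last of these also uses log-concavity, with an algorithm that explores.

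**Diversity constants.** Oh et al. (2021) use a symmetry condition and a balanced-covariance constant, whose general bound for i.i.d. arms is exponential in $K$. Ichikawa et al. (2024) enlarge the class of admissible laws. A union bound over small-ball events gives diversity of order $K^{-2}$ (Han et al., 2020; Ren and Zhou, 2024). We use that argument for the first row of Theorem 1 and the $\sqrt T$ bound of Theorem 5. With a margin estimate, it already yields logarithmic regret with some polynomial factor in $K$. Our contribution is to find the exact powers.

**Comparison with Kim and Oh (2024).** This is the closest work. It proves regret polylogarithmic in $T$ when the gradient of the log-density grows at most polynomially, with a factor $d^{2.5}$ for unbounded contexts. Their class allows dependent arms and some laws that are not log-concave, so neither class contains the other. Our bounds cover all log-concave laws, allow them to be chosen adaptively, are linear in $d$, and come with matching lower bounds. For Gaussian and Laplace ID arms they are also polylogarithmic in $K$. Theorem 4 shows that this last property is impossible for the cube.

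**Proof techniques.** Bounding regret by online prediction error follows Foster and Rakhlin (2020). Their algorithm randomizes its actions to obtain $\sqrt{KT\cdot\text{(regression regret)}}$. Theorem 3 recovers this form, up to $\log K$, for centered ID arms without randomization. Theorem 4 follows the Bayesian lower-bound method of Rusmevichientong and Tsitsiklis (2010) and Goldenshluger and Zeevi (2013). Trapping a greedy learner after an unlucky start, as in Theorem 6, is also a familiar idea (Kannan et al., 2018).

## B Technical Results and Proofs for Section 4

### B.1 The Shape of a Cap

Let $(U,Z)$ be isotropic and log-concave in the plane. For $p\in(0,1/2]$, let $H=\{U\ge u_p\}$ have probability $p$. Let $(u_0,z_0)$ be the conditional mean given $H$, and set $r=1+\|(u_0,z_0)\|$. Define *cap coordinates* by
$$U=u_0+\ell U',\qquad Z=z_0+\beta\ell U'+wZ',$$
where $\ell,w>0$ and $\beta\in\mathbb R$ make $(U',Z')$ isotropic given $H$. Let $f$ be the *unconditional* density of $(U',Z')$.

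**Lemma 7.** *There is an absolute constant $B$ such that:*

- *(a) $f(u,z)\le Cp\exp\big(-|u|-c(|z|-B|u|)\big)$ on all of $\mathbb R^2$;*
- *(b) $u_0\ge1/4$, $r\le C\log(1/p)$ and $cp\le\ell\le Cr$;*
- *(c) $\ell(1+|\beta|)\le Crw$;*
- *(d) $w\ell\ge cpr$ and $w^2\ge cpr^2$.*

*Proof.* Write $H=\{U'\ge-b\}$. The function $g=f/p$ is log-concave, and its restriction to $H$ is an isotropic density. By (L3), $b\ge1/9$ and $c\le g(0)\le C$.

(a) Let $x=(u,z)$. If $u\ge-b/2$, then $g(x)\le Ce^{-c\|x\|}$ by (L3). Otherwise set $\tau=b/(2|u|)\in(0,1)$, so that $\tau x$ lies in the interior of $H$. Log-concavity gives
$$g(x)\le g(0)\big(g(\tau x)/g(0)\big)^{1/\tau}\le C\big(Ce^{-c\tau\|x\|}\big)^{1/\tau}.$$
Since $1/\tau\le18|u|$, in both cases $g(x)\le Ce^{C|u|-c|z|}$. Take $B=(C+1)/c$.

(b) Let $m$ be the median of $U$. Then $u_p\ge m\ge-\sqrt2$. Using $\mathbb EU=0$, (1) and (L2),
$$u_0\ge\mathbb E[U\mid U\ge m]=\mathbb E|U-m|\ge1/4.$$
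The tail bound in (L2), applied in the direction of $(u_0,z_0)$, gives $r\le C\log(1/p)$. The conditional density of $U$ is at most $1/p$, so $\ell\ge cp$ by (1). Finally, $b\ell=u_0-u_p\le u_0+\sqrt2$, so $\ell\le Cr$.

(c) By (a), there is an absolute $t$ with $\mathbb P(|Z'|>B|U'|+t)\le1/4$. Also $\mathbb P(|U|>2)\le1/4$. With probability at least $1/2$, therefore,
$$|Z'|\le2Br/\ell+t\le Cr/\ell.$$
Up to an additive constant, $wZ'$ equals $Z-\beta U$, which has variance $1+\beta^2$. By (L2), the density of $Z'$ is at most $w/\sqrt{1+\beta^2}$. Hence $1/2\le Crw/(\ell\sqrt{1+\beta^2})$.

(d) The density of $(U,Z)$ at $(u_0,z_0)$ equals $pg(0)/(w\ell)$, and it is at most $Ce^{-cr}$ by (L3). Thus $w\ell\ge cpe^{cr}\ge cpr^3$. Multiplying by $w/\ell\ge c/r$ gives the second claim. ∎

**Lemma 8.** *If $\nu$ is $A$-smooth and $H$ is a half-space of probability $1/K$, then $\operatorname{Var}(\langle X,v\rangle\mid H)\ge c\|v\|_\Sigma^2/(A\log K)^2$ for every $v$.*

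*Proof.* We may assume that $X$ is isotropic with density $f$, and that $\|v\|=1$. Changing the sign of $v$ if needed, $H+tv\subseteq H$ for all $t\ge0$. Integrate the inequality
$$f(x)\le\int_0^\infty|\partial_vf(x+tv)|\,dt$$
over $H\cap\{\langle x,v\rangle=y\}$. It follows that the conditional density of $\langle X,v\rangle$ is at most $\mathbb E[\,|\partial_v\log f(X)|\mid H]$. By Jensen's inequality this is at most $A\log(2K)$. Now apply (1). ∎

### B.2 Diversity of the Winner

We prove Theorem 1. Assume $\|v\|_\Sigma>0$. If $\|\theta\|_\Sigma=0$, all predictions tie and $I=1$, so (1) and (L2) suffice. Otherwise write
$$U=\frac{\langle X-\mu,\theta\rangle}{\|\theta\|_\Sigma},\qquad\langle X-\mu,v\rangle=\|v\|_\Sigma\,(U\cos\alpha+Z\sin\alpha),\tag{4}$$
where $\alpha\in[0,\pi]$ and $(U,Z)$ is isotropic and log-concave. If $\sin\alpha=0$, take $Z$ to be an independent standard Gaussian.

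Let $H$ be the cap of probability $p=1/K$. With probability $(1-1/K)^{K-1}\ge1/e$, exactly one arm falls in $H$. That arm wins, and its law is $\nu$ conditioned on $H$. By (L1) and (2), every $v'\in\mathbb R^d$ satisfies
$$(\mathbb E|\langle X_I,v'\rangle|)^2\ge c\,\mathbb E[\langle X,v'\rangle^2\mid H].\tag{5}$$

Normalize $\|v\|_\Sigma=1$. The conditional density of $\langle X,v\rangle$ is at most $K$, so (1) proves the case $\Lambda=K^2$. Lemma 8 proves the smooth case.

Now let $\mu=0$. If $\sin\alpha\le1/(16r)$, Lemma 7(b) gives
$$|\mathbb E[\langle X,v\rangle\mid H]|=|u_0\cos\alpha+z_0\sin\alpha|\ge1/8.$$
Otherwise, the conditional variance is at least $w^2\sin^2\alpha\ge cw^2/r^2\ge c/K$, by Lemma 7(d). ∎

### B.3 The One-Round Inequality

We first show that, in cap coordinates, a small tilt has a quadratic cost that does not depend on $K$.

**Lemma 9.** *Let $p=1/K$, let $(U_i',Z_i')$, $i\le K$, be independent copies of $(U',Z')$, and let $I$ maximize $U_i'$. For $0\le\epsilon\le c$,*
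$$\mathbb E\big[\max_i(U_i'+\epsilon Z_i')-(U_I'+\epsilon Z_I')\big]\le C\epsilon^2.$$

*Proof.* Let $M$ be the maximum of $K-1$ independent copies of $U'$, independent of $(U',Z')$. Set $\xi=(|Z'|-B|U'|)_+$, so that $|Z'|\le B|M|+B|U'-M|+\xi$. For $\epsilon\le1/(4B)$, Lemma 10 bounds the left side by
$$K\,\mathbb E\Big(2\epsilon(B|M|+\xi)-\tfrac12|U'-M|\Big)_+.\tag{6}$$
We will use the identity $\int(a-|y|/2)_+\,dy=2a^2$ for $a\ge0$.

*Moments of $M$.* Let $h$ and $S$ be the density and survival function of $U'$. The density $(K-1)(1-S)^{K-2}h$ of $M$ is log-concave. With probability at least $1/e$, exactly one of the $K-1$ copies lies in $H$. Chebyshev's inequality then gives $\mathbb P(|M|\le2)\ge3/(4e)>1/4$. By (L2), the standard deviation and the mean of $M$ are bounded, and
$$\mathbb Ee^{c|M|}\le C.$$
Moreover, $S(M)$ is the minimum of $K-1$ uniform variables, so $\mathbb E(KS(M))^2\le2$.

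*The event $\xi>0$.* On this event, $(U',\xi)$ has density at most $Ce^{-c\xi}/K$, by Lemma 7(a). Integrating first over $U'$, its contribution to (6) is at most $C\epsilon^2(1+\mathbb EM^2)\le C\epsilon^2$.

*The event $\xi=0$.* We bound the hazard rate at one quantile and extend the bound by monotonicity. Alovisetti et al. (2026) use this device at the median to compare winning probabilities. Here we use it at the boundary of the cap.

On $[-b,\infty)$, the function $Kh$ is a log-concave density of variance one, so $Kh\le1$ there. The hazard rate $h/S$ is thus at most one at $-b$, and hence on $(-\infty,-b]$. On that half-line, $h\le S$ and $\log S$ is $1$-Lipschitz. Together these facts give, for all $u$ and $m$,
$$Kh(u)\le(1+KS(m))\,e^{|u-m|}.$$
When $\xi=0$, the integrand of (6) vanishes unless $|U'-M|\le4\epsilon B|M|$. The contribution is therefore at most
$$8\epsilon^2B^2\,\mathbb E\big[M^2(1+KS(M))e^{4\epsilon B|M|}\big].$$
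For small $\epsilon$, this is at most $C\epsilon^2$ by Cauchy–Schwarz. ∎

*Proof of Theorem 2.* By (2), $R\le Cs\log K$. It suffices to prove $R\le C\Lambda\log K\cdot\mathcal E^2/s$, since the other bound is the geometric mean of these two.

If $\|\theta^\star-\theta\|_\Sigma\ge s$, Theorem 1 gives $\mathcal E^2\ge cs^2/\Lambda$, and we are done. Otherwise $\|\theta\|_\Sigma>0$, and (4) with $v=\theta^\star$ has $\alpha<\pi/2$. If $\alpha=0$, then $R=0$, so assume $\alpha>0$.

Use cap coordinates with $p=1/K$. The error $\langle X,\theta^\star-\theta\rangle$ is an affine function of $U'$ plus $sw\sin\alpha\cdot Z'$. Hence (5) gives
$$\mathcal E^2\ge cs^2w^2\sin^2\alpha.\tag{7}$$
Fix a sufficiently small absolute constant $c_1$.

*Case 1: $\sin\alpha\le c_1\ell/(rw)$.* By Lemma 7(c), $\gamma:=\cos\alpha+\beta\sin\alpha\ge1/2$. Up to an additive constant, the mean reward equals $s\gamma\ell(U'+\epsilon Z')$, where $\epsilon=w\sin\alpha/(\gamma\ell)\le2c_1$. Lemma 9 and (7) give
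$$R\le\frac{Csw^2\sin^2\alpha}{\ell}\le\frac C\ell\cdot\frac{\mathcal E^2}s.$$

*Case 2: $\sin\alpha>c_1\ell/(rw)$.* Since $I$ maximizes $U_i$ and $\cos\alpha>0$, we have $R\le2s\sin\alpha\,\mathbb E\max_i|Z_i|$. By (2), the case assumption and (7),
$$R\le C\log K\cdot s\sin^2\alpha\,\frac{rw}\ell\le C\log K\cdot\frac r{w\ell}\cdot\frac{\mathcal E^2}s.$$

By Lemma 7, both $1/\ell$ and $r/(w\ell)$ are at most $CK$. In the smooth case, $\ell$ and $w$ are the conditional standard deviations of $U$ and $Z-\beta U$, so Lemma 8 gives $\ell,w\ge c/(A\log K)$. As $r\le C\log K$, both ratios are then at most $CA^2\log^3K$. ∎

### B.4 Information-theoretic Lower Bound

We prove Theorem 4. Put $n=d-1$, $a=s/(2K)$ and $\tau^2=a^2/(200n)$. Let $\theta^\star=(s,\phi)$ with $\phi\sim N(0,\tau^2I_n)$. Write each context as $(U_i,Z_i)\in[-1,1]\times[-1,1]^n$.

Before round $t$, the posterior of $\phi$ is $N(\bar\phi,\Gamma)$, where $\Gamma^{-1}=\tau^{-2}I+\sum_{j<t}z_jz_j^\top$ and $z_j$ is the $Z$-part of the context selected in round $j$. Since $\|z_j\|^2\le n$ and $\operatorname{tr}\Gamma\cdot\operatorname{tr}\Gamma^{-1}\ge n^2$,
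$$\frac n{\tau^{-2}+t-1}\le\operatorname{tr}\Gamma\le\frac{a^2}{200}.\tag{8}$$
Also $\mathbb E\|\bar\phi\|^2\le a^2/200$, so $\|\bar\phi\|\le a/10$ with probability at least $1/2$. Fix such a history.

Let $\rho^2=\operatorname{tr}\Gamma/3$, so that $\rho\le a/2$. Let $m_i=sU_i+\langle\bar\phi,Z_i\rangle$ be the posterior mean reward of arm $i$. For $i\ne j$, let $E_{ij}$ be the intersection of three events:

1. $\|Z_i-Z_j\|_\Gamma\ge\rho$, and $|\langle\bar\phi,Z_i\rangle|,|\langle\bar\phi,Z_j\rangle|\le a$.
2. $m_i\in[s-3a/2,\,s-a]$ and $m_j\in[m_i-\rho,\,m_i)$.
3. $m_l<s-2a$ for all other arms $l$.

The coordinates of $Z_i-Z_j$ are independent and symmetric, with kurtosis at most $3$. Every linear form in them thus has kurtosis at most $3$. Diagonalizing $\Gamma$, the variable $Q=\|Z_i-Z_j\|_\Gamma^2$ satisfies $\mathbb EQ=2\rho^2$ and $\mathbb EQ^2\le3(\mathbb EQ)^2$. By the Paley–Zygmund and Chebyshev inequalities, event 1 has probability at least $1/12-2/300$.

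Given $Z_i,Z_j$ in event 1, the variables $m_i,m_j$ are independent with density $1/(2s)$ throughout $[s-2a,s-a]$. So event 2 has conditional probability $\rho/(16Ks)$. Every other arm satisfies
$$\mathbb P(m_l\ge s-2a)\le\frac{2a+\mathbb E|\langle\bar\phi,Z_l\rangle|}{2s}\le\frac1K.$$
Hence $\mathbb P(E_{ij})\ge c\rho/(Ks)$.

On $E_{ij}$, arm $i$ has the largest posterior mean. The posterior regret of any choice is then at least the expected positive part of $\langle X_j-X_i,\theta^\star\rangle$. This is a Gaussian with mean at least $-\rho$ and standard deviation at least $\rho$, so the regret is at least $c\rho$.

The $K(K-1)$ events $E_{ij}$ are disjoint. The round therefore costs at least $cK\rho^2/s$ on the chosen histories. Summing (8) over $t$ gives $c(Kn/s)\log(1+T\tau^2)$. ∎

## C Technical Results and Proofs for Section 5

### C.1 Regret Upper Bound

We prove Theorem 5 one round at a time, dropping the index $t$. Let
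$$s=\|\theta^\star\|_\Sigma,\qquad\delta=\|\theta^\star-\theta\|_\Sigma,\qquad V_i=\langle X_i,\theta^\star-\theta\rangle.$$
By (HA), a vector of zero $\Sigma$-seminorm has the same inner product with every context, almost surely. So $R=0$ if $s=0$ or $\delta=0$, and we assume both are positive.

Each $V_i$ has density at most $1/\delta$, so $V_I$ has density at most $K/\delta$. The regret is at most $\max_iV_i-V_I$. By (1), (2) and (HA),
$$\delta\le4K\mathcal E,\qquad R\le C\kappa\delta\log K.\tag{9}$$
Thus $R\le C\kappa K\log K\cdot\mathcal E$. If $\delta\ge s/2$, then (9) also gives $R\le C\kappa K^2\log K\cdot\mathcal E^2/s$.

Suppose now that $\delta<s/2$. The $\Sigma$-angle $\alpha$ between $\theta$ and $\theta^\star$ is then less than $\pi/6$, and we may assume $\alpha>0$. Define $(U_i,Z_i)$ from $X_i$ by (4), with $v=\theta^\star$. By (HA), this pair has covariance at least $I$ and second-moment matrix at most $\kappa^2I$.

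Apply Lemma 10 with $\epsilon=\tan\alpha$. Bound each summand by Lemma 11, conditioning on the other arms. This gives
$$R\le CK\kappa^2s\sin^2\alpha.\tag{10}$$

Next choose $y$ such that the probabilities $p_i=\mathbb P(U_i\ge y)$ sum to $1/2$. Let $\tilde U_i$ be the standardization of $U_i$. Write $Z_i$ as an affine function of $\tilde U_i$ plus $\omega_i\tilde Z_i$, where $(\tilde U_i,\tilde Z_i)$ is isotropic. The covariance bound gives $\omega_i\ge1$. Whenever $p_i>0$, Lemma 7(d) then yields
$$\operatorname{Var}(V_i\mid U_i\ge y)\ge cp_is^2\sin^2\alpha.$$

Independently of arm $i$, no other arm reaches $y$ with probability at least $1/2$. By (2) and convexity,
$$\mathcal E\ge\frac12\sum_ip_i\,\mathbb E[\,|V_i|\mid U_i\ge y]\ge cs\sin\alpha\sum_ip_i^{3/2}\ge\frac{cs\sin\alpha}{\sqrt K}.$$
With (10), this gives $R\le C\kappa^2K^2\mathcal E^2/s$. Summing over the rounds proves the theorem. ∎

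**Dependent arms.** Suppose instead that the contexts are jointly log-concave, satisfy (HA), and have $\operatorname{Cov}(X_i-X_j)\succeq\Sigma$ for $i\ne j$. Inequality (9) did not use independence. When $\delta<s/2$, the regret is at most
$$s\sum_{i<j}\big(\tan\alpha\,|Z_i-Z_j|-|U_i-U_j|\big)_+.$$
Lemma 11 and $s\sin\alpha\le\delta\le4K\mathcal E$ then give $R\le C\kappa^2K^4\mathcal E^2/s$.

### C.2 Lower Bound for Greedy Selection

We prove Theorem 6. The instance consists of $\lfloor d/2\rfloor$ consecutive blocks on disjoint sets of coordinates, which ridge regression treats separately. It suffices to build one block of length at most $C\Lambda/s^2$ with regret at least $c\Lambda/s$. Any leftover rounds reuse a law from the last block.

A block has a warm-up phase, which may produce a wrong estimate, and a trap phase, which preserves it. Let $m=\lceil600/s^2\rceil$.

**Warm-up.** Consider a coordinate whose true coefficient is $\vartheta$, with $|\vartheta|\le2$. For $n\ge m$ rounds, let the contexts be uniform on the segment $[-1,1]$ of that axis. The learner takes arm 1 at first, and afterwards the largest or the smallest context.

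By symmetry, the law of $|x_t|$ does not depend on the past, and $\mathbb Ex_t^2\ge1/3$. The variables $\operatorname{sign}(x_t)\eta_t$ are independent standard Gaussians, independent of the sequence $(|x_t|)$. Put $g=1+\sum x_t^2\le n+1$. Then $g\ge n/6$ with probability at least $1/5$. Given $g$, the ridge estimate satisfies
$$\sqrt g\,(\hat\vartheta-\vartheta)\sim N(-\vartheta/\sqrt g,\ 1-1/g).$$
Consequently, for any target $\vartheta'$ with $|\vartheta'-\vartheta|\sqrt n\le C$, the event
$$g\ge n/6,\qquad|\hat\vartheta-\vartheta'|\le g^{-1/2}\le s/10\tag{11}$$
has probability at least $c$.

**Persistence.** Let $W$ and $\theta_0$ be the block's Gram matrix and estimate after the warm-up. The matrix $W$ is diagonal. Suppose that (11) holds in each coordinate of the block, so that $\|\theta^\star-\theta_0\|_W\le C$. Let $\mathcal B=\{\theta:\|\theta-\theta_0\|_W\le1\}$. Every point of $\mathcal B$ is within $s/5$ of the target in each coordinate.

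With sums running over the trap rounds before $t$,
$$\theta_t-\theta_0=G_t^{-1}\sum_\tau x_\tau\big(\eta_\tau+\langle x_\tau,\theta^\star-\theta_0\rangle\big).$$
Since $G_t\succeq W$,
$$\|\theta_t-\theta_0\|_W\le\Big\|\sum_\tau x_\tau\eta_\tau\Big\|_{W^{-1}}+C\sum_\tau\|x_\tau\|_{W^{-1}}^2.$$

Suppose that $\mathbb E_t\|x_t\|_{W^{-1}}^2\le q$ whenever $\theta_t\in\mathcal B$. Stop at the first exit from $\mathcal B$, or after $N$ rounds. The right side then has expectation at most $\sqrt{Nq}+CNq$, which is at most $1/2$ for $N=\lfloor c/q\rfloor$. With probability at least $1/2$, the estimate thus lies in $\mathcal B$ for all of the first $N+1\ge c/q$ trap rounds.

It remains to give traps with $q=s^2/\Lambda$ and regret at least $cs$ per round on $\mathcal B$.

**The case $\Lambda=K^2$.** Use one coordinate, with true coefficient $s$, target $-s$ and a warm-up of length $m$. In the trap, contexts are uniform on $[0,1]$. On $\mathcal B$ the estimate is negative, so the learner takes the smallest context. Its second moment is at most $2/K^2$, so $q=s^2/K^2$ is valid. The regret per round is $s(K-1)/(K+1)$.

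**The case $\Lambda=K$.** Use two coordinates $(u,z)$, with true parameter $(s,2s)$ and target $(s,0)$. Warm up $u$ for $Km$ rounds and $z$ for $m$ rounds. In the trap, contexts are uniform on the centered square $\{|u|+|z|\le1\}$.

On $\mathcal B$, the learner maximizes $U_i+\epsilon Z_i$ for some $|\epsilon|\le1/2$. Since $|Z_i|\le1-U_i$,
$$|Z_I|\le1-U_I\le3\min_i(1-U_i).$$
We have $\mathbb P(1-U_i\le y)\ge y^2/4$ for $y\in[0,2]$. Hence $\mathbb E\min_i(1-U_i)^2\le4/K$, and $\mathbb EZ_I^2\le36/K$. By (11),
$$\mathbb E_t\|x_t\|^2_{W^{-1}}\le\frac6{Km}+\frac{216}{Km}\le\frac{s^2}K.$$

The learner's expected reward is at most $s(1+12/\sqrt K)$. The arm with the largest $Z_i$ has expected reward at least $s(2-6/\sqrt K)$. For $K\ge36^2$, the regret per round is at least $s/2$.

In both constructions, $s_t\ge s/4$ in every round and $\|\theta^\star\|^2\le3ds^2$. ∎

## D Auxiliary Results

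### D.1 Regret from Near-Ties

**Lemma 10.** *Let $U_i,Z_i$ be real numbers, let $I$ maximize $U_i$, and let $M_i=\max_{j\ne i}U_j$. For $\epsilon\ge0$,*
$$\max_j(U_j+\epsilon Z_j)-(U_I+\epsilon Z_I)\le\sum_i\big(2\epsilon|Z_i|-|U_i-M_i|\big)_+.$$

*Proof.* If the left side is positive, the maximum is attained at some $J\ne I$. The left side is then at most $2\epsilon\max\{|Z_I|,|Z_J|\}-(U_I-U_J)$. Both $|U_I-M_I|$ and $|U_J-M_J|$ are at most $U_I-U_J$. ∎

**Lemma 11.** *Let $(U,Z)$ be log-concave with nonsingular covariance, $\operatorname{Var}U\ge1$ and $\mathbb EZ^2\le\kappa^2$. For all $y\in\mathbb R$ and $\epsilon\ge0$, we have $\mathbb E(\epsilon|Z|-|U-y|)_+\le C\epsilon^2\kappa^2$.*

*Proof.* Choose isotropic coordinates $x=(x_1,x_2)$ with $U=\mathbb EU+\sigma x_1$ and $\sigma\ge1$. Then $|Z|\le\kappa(1+\|x\|)$. On the annulus $j-1\le\|x\|<j$, the density is at most $Ce^{-cj}$ by (L3). Integrating first over $x_1$, and then over $|x_2|\le j$, the annulus contributes at most $Ce^{-cj}\cdot2j\cdot\epsilon^2\kappa^2(1+j)^2$. Sum over $j\ge1$. ∎

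### D.2 Prediction Error of Ridge Regression

The following argument uses the recursion of Lai and Wei (1982).

**Lemma 12.** *Greedy ridge regression satisfies* (3).

*Proof.* Let $\Delta_t=\theta_t-\theta^\star$, $e_t=\langle x_t,\Delta_t\rangle$ and $q_t=\|x_t\|_{G_t^{-1}}^2$. From $G_{t+1}\Delta_{t+1}=G_t\Delta_t+x_t\eta_t$ and the Sherman–Morrison formula,
$$\|\Delta_{t+1}\|_{G_{t+1}}^2=\|\Delta_t\|_{G_t}^2+\frac{-e_t^2+2e_t\eta_t+q_t\eta_t^2}{1+q_t}.$$
Since $e_t^2\le q_t\|\Delta_t\|_{G_t}^2$, all terms are integrable by induction. Moreover,
$$\frac{q_t}{1+q_t}\le\log(1+q_t)=\log\frac{\det G_{t+1}}{\det G_t}.$$
Summing, and then applying the AM–GM and Jensen inequalities,
$$\mathbb E\sum_{t\le T}\frac{e_t^2}{1+q_t}\le L^2\|\theta^\star\|^2+d\log(1+T/d).$$
Finally, $\mathbb E_tq_t\le1$, so Cauchy–Schwarz gives $(\mathbb E_t|e_t|)^2\le2\,\mathbb E_t[e_t^2/(1+q_t)]$. ∎
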